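\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Example}{Example}

\newcommand{\bR}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bX}{\mathbb X}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\Js}{J_\star}
\newcommand{\Jc}{J_\star^c}
\newcommand{\sx}{\sigma_\xi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{A short proof of the sharp convergence rate of the LASSO\\ via soft thresholding}
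\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lecu\'e and Shang determined, up to absolute constants, the estimation error of the LASSO in Gaussian linear regression with a diagonal covariance and an arbitrary signal. We give a short proof of their upper and lower bounds, under slightly weaker assumptions. The main step is a single Gaussian min-max comparison. It identifies the error with that of soft thresholding at an explicit level, for every positive tuning parameter, whenever the latter error is small compared with the noise.
\end{abstract}

This paper revisits the main result of \cite{LS26}, obtained there by the Feature Space Decomposition method. The rate, and Theorems~\ref{theo:upper} and~\ref{theo:lower} apart from the small improvements noted below, are due to Lecu\'e and Shang. Our contribution is the proof.

\section{Introduction}

Fix integers $p>N\geq1$, a matrix $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$ with positive diagonal, and a signal $\beta^\star\in\bR^p$. One observes $\bX\in\bR^{N\times p}$, with independent $\cN(0,\Sigma)$ rows, and $y=\bX\beta^\star+\xi$, where $\xi\sim\cN(0,\sx^2I_N)$ is independent of $\bX$ and $\sx>0$. For $\lambda>0$, the LASSO is
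\begin{equation}\label{eq:lasso}
\hat\beta\in\argmin_{\beta\in\bR^p}\Big(\frac1{2N\lambda}\|y-\bX\beta\|^2+\|\beta\|_1\Big),
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. Its estimation error is $\|\Sigma^{1/2}(\hat\beta-\beta^\star)\|^2$.

\subsection{Main results}

Let $G\sim\cN(0,1)$. For $u>0$ write
\[
S_u(x)=\sign(x)(|x|-u)_+,\qquad Q(u)=\bP\{|G|>u\},\qquad D(u)=\bE S_u(G)^2 .
\]
Let $\Js=\{j\leq p:\sigma_j|\beta_j^\star|>\lambda\}$. When $|\Jc|>N$, the calibration equations
\begin{equation}\label{eq:calibration}
q=\sum_{j\in\Jc}Q\Big(\frac{z_q}{\sqrt{\sigma_j}}\Big),\qquad
d_q=\sum_{j\in\Jc}D\Big(\frac{z_q}{\sqrt{\sigma_j}}\Big),\qquad
\frac{z_q(N-q)}{\sqrt{N(N-d_q)}}=\frac{\sqrt N\lambda}{\sx}
\end{equation}
have exactly one solution $(z_q,q,d_q)$ with $q<N$ (Lemma~\ref{lem:calibration}). The rate, denoted $r^2(V_{\Js},V_{\Jc})$ in \cite{LS26}, is
\begin{equation}\label{eq:rate}
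r^2=\sx^2\frac{|\Js|}N+\lambda^2\sum_{j\in\Js}\frac1{\sigma_j}+\sum_{j\in\Jc}\sigma_j(\beta^\star_j)^2+\frac{\sx^2d_q}{N-d_q}.
\end{equation}
Define $z_N^{\rm all}$ by $\sum_{j=1}^pQ(z_N^{\rm all}/\sqrt{\sigma_j})=N$, and put $L=\log(e|\Jc|/N)$. In the two assumptions, $c\in(0,1/100)$ is a small enough absolute constant.

\begin{Assumption}\label{ass:upper}
We have $1\leq|\Js|\leq cN$, $r^2\leq c\sx^2$, and one of the following.
\begin{enumerate}
\item $\Sigma=I_p$, $N\leq c|\Jc|$ and $\lambda\geq\sx/\sqrt N$. If $\lambda<\sx\sqrt{2L/N}$, then also $|\Js|L^2\leq cN$.
\item $|\Jc|>N$ and $\lambda\geq2\sx z_N^{\rm all}/\sqrt N$.
\end{enumerate}
\end{Assumption}

\begin{Assumption}\label{ass:lower}
We have $1\leq|\Js|\leq cN$ and one of the following.
\begin{enumerate}
\item $\Sigma=I_p$, $N\leq c|\Jc|$ and $\lambda\geq\sx/\sqrt N$.
\item $|\Jc|>N$, $\lambda\geq2\sx z_N^{\rm all}/\sqrt N$ and $r^2\leq c\sx^2$.
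\end{enumerate}
\end{Assumption}

Assumption~\ref{ass:upper} implies Assumption~\ref{ass:lower}. Throughout, $C,c_1,c_2$ are positive absolute constants that may change between statements.

\begin{Theorem}\label{theo:upper}
Under Assumption~\ref{ass:upper},
\[
\bP\Big\{\|\Sigma^{1/2}(\hat\beta-\beta^\star)\|^2\leq Cr^2\Big\}\geq1-C\exp\big(-c_1Nr^2/\sx^2\big).
\]
\end{Theorem}

\begin{Theorem}\label{theo:lower}
Under Assumption~\ref{ass:lower},
\[
\bP\Big\{\|\Sigma^{1/2}(\hat\beta-\beta^\star)\|^2\geq c_2r^2\Big\}\geq1-C\exp\big(-c_1\min\{|\Js|,d_q\}\big).
\]
\end{Theorem}

These statements contain Theorems~1 and~2 of \cite{LS26}, and differ from them in three places. In \cite{LS26}, item~1 of Assumption~\ref{ass:upper} excludes the window $2^{-9}<\lambda/(\sx\sqrt{L/N})<2^8$, and requires $|\Js|L^2\leq cN$ below it. Item~2 of both assumptions has the factor $8$ instead of $2$. The exponent in the upper bound is $\min\{|\Js|,d_q\}$, whereas $Nr^2/\sx^2\geq|\Js|+d_q$.

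Both theorems come from a comparison with soft thresholding. Given a level $z>0$, put
\begin{equation}\label{eq:parameters}
\begin{gathered}
\theta_j=\frac{\sqrt{N\sigma_j}\,\beta_j^\star}{\sx},\qquad
\tau_j=\frac z{\sqrt{\sigma_j}},\qquad
b=\frac{N^{3/2}\lambda}{\sx z},\\
k=\sum_{j=1}^pQ(\tau_j),\qquad
\rho^2=\sum_{j=1}^p\bE\big(S_{\tau_j}(\theta_j+G)-\theta_j\big)^2 .
\end{gathered}
\end{equation}
Thus $\rho^2$ is the risk of soft thresholding in a Gaussian sequence model with mean $\theta$.

\begin{Theorem}\label{theo:soft}
There is an absolute constant $\eps_0>0$ such that the following holds for all $\lambda,z>0$ and $0<\eps\leq\eps_0$. If
\begin{equation}\label{eq:hypothesis}
\rho^2+|N-b-k|\leq\eps\rho\sqrt N,
\end{equation}
then, with probability at least $1-C\exp(-c_1\eps^2\rho^2)$,
\[
\bigg|\frac{\sqrt N}{\sx}\|\Sigma^{1/2}(\hat\beta-\beta^\star)\|-\rho\bigg|\leq C\sqrt\eps\,\rho .
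\]
\end{Theorem}

Exactly one level $z$ solves $b+k=N$, since $b+k$ decreases from $\infty$ to $0$. This level does not depend on $\beta^\star$, and for it \eqref{eq:hypothesis} just says $\rho^2\leq\eps^2N$. The slack in \eqref{eq:hypothesis} also allows the choice $z=z_q$, which leads to the rate \eqref{eq:rate}.

Theorem~\ref{theo:soft} is proved in Section~\ref{sec:soft}. Theorems~\ref{theo:upper} and~\ref{theo:lower} are deduced in Sections~\ref{sec:upper} and~\ref{sec:lower}. Section~\ref{sec:background} states the standard results we quote and contains the one-dimensional calculations.

\subsection{Example}

\begin{Example}\label{ex:sparse}
Let $\Sigma=I_p$, $\ell=\log(p/N)\to\infty$ and $0<\lambda=o(\sx\sqrt{\ell/N})$. Let $\beta^\star$ have $s\geq1$ nonzero entries, each of modulus at least $2\sx\sqrt{\ell/N}$, with $s\ell=o(N)$. Choose $z$ with $b+k=N$. From $pQ(z)<N$ we get $z^2\geq(2-o(1))\ell$. Hence $b=o(N)$, $k\sim N$ and $z^2\sim2\ell$. As $D(z)\sim2Q(z)/z^2$, the null coordinates contribute $(1+o(1))N/\ell$ to $\rho^2$. Each other coordinate contributes $(1+o(1))z^2$. Theorem~\ref{theo:soft} with $\eps=\max\{\rho/\sqrt N,\rho^{-1/2}\}$ gives
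\[
\|\hat\beta-\beta^\star\|^2=(1+o_{\bP}(1))\,\sx^2\Big(\frac1\ell+\frac{2s\ell}N\Big).
\]
At $\lambda=\sx/\sqrt N$, however, $r^2=O(\sx^2/\ell)$ by \eqref{eq:isotropic} below. So the error is of larger order than $r^2$ when $s\ell^2/N\to\infty$, and the condition $|\Js|L^2\leq cN$ cannot be dropped from Assumption~\ref{ass:upper}.
\end{Example}

\section{Why is a short proof possible?}

\subsection{Comparison with existing results}

\paragraph{The proof of Lecu\'e and Shang.}
We know of no earlier proof of these two-sided bounds other than \cite{LS26}. It studies the coordinates in $\Js$ and in $\Jc$ separately. The first block requires a curvature bound for a random effective loss, based on Gluskin's theorem and volume estimates, and then generic chaining. The second block and the lower bound require a restricted isometry argument, a small-ball estimate, a Vapnik--Chervonenkis count, and five separate analyses based on the convex Gaussian min-max theorem (CGMT). Here one CGMT analysis gives both bounds for all the covariances and tuning parameters concerned, and none of the other ingredients just listed is used.

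One argument is taken from \cite{LS26}. The isotropic lower bound allows $r^2$ to be large, a case outside Theorem~\ref{theo:soft}. To cover it we reprove their bias bound \cite[Section~B.1]{LS26} in Proposition~\ref{prop:bias}, with one block of coordinates instead of two. Parts of our main argument also have precedents in their treatment of diagonal covariances. There, a fixed dual radius equivalent to our $b$ is used to bound a pure-noise problem from below, and the CGMT is applied to all coordinates at once for the lower bound \cite[Sections~D.1 and~D.2]{LS26}.

\paragraph{The mean-field theory of the LASSO.}
The description of the LASSO as soft thresholding at a calibrated level was proved in the proportional regime by Bayati and Montanari \cite{BM12}. The CGMT grew out of \cite{Gor88,Sto13} and was formulated in \cite{TOH15}. Locating a minimizer by comparing a restricted and an unrestricted optimal value is the usual way to apply it; see \cite{Sto13,OTH13,MM21,CMW23}.

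\paragraph{Results for vanishing error.}
For sparse signals and large enough $\lambda$, the error is known to match that of soft thresholding at the nominal level \cite{JM18,BK19}. This corresponds to $b\approx N$ in Theorem~\ref{theo:soft}. Han \cite{Han22} proved an asymptotic comparison with the sequence model for least squares under convex constraints, assuming that the residual does not degenerate. At the opposite end, $b\approx0$, the term $\sx^2/\ell$ of Example~\ref{ex:sparse} was found for basis pursuit by Wang, Donhauser and Yang \cite{WDY22}; see also \cite{KP26,SLL26}.

\subsection{Insights from the proof}

The CGMT replaces the LASSO objective by $\Psi=Y_+^2/(2b)+f$, where $f$ is the penalty and $Y$ stands for the norm of the residual. Three observations make it unnecessary to find a saddle point of this problem.

\paragraph{The multiplier can be fixed in advance.}
We replace the parabola $Y_+^2/(2b)$ by its tangent at $Y=b$. Up to a small error, the result is the objective that defines soft thresholding. Its minimizer $\eta$ is explicit, and strong convexity bounds $\Psi$ from below.

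\paragraph{The test point can be adjusted instead.}
The tangent loses up to $(Y-b)^2/(2b)$, which is too much when $b\ll N$. But stretching the positive coordinates of $\eta$ changes $Y$ to first order, and changes the soft-thresholding objective only to second order. A small stretch achieves $Y=b$ exactly. This is all that the weakly regularized case requires.

\paragraph{Variances are enough.}
We need only four statistics of $\eta$, at one deterministic level. Chebyshev's inequality controls them with probability $1/2$, and isoperimetry then supplies the exponential bound.

\section{Summary and Outlook}

Under Assumption~\ref{ass:upper}, the rate \eqref{eq:rate} is equivalent to the risk of soft thresholding at level $z_q$, and Theorem~\ref{theo:soft} transfers this risk to the LASSO. The proof uses the diagonal form of $\Sigma$ to make the coordinates of $\eta$ explicit and independent. A correlated design would require a substitute for the stretching direction.

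\appendix

\section{Proof of Theorem~\ref{theo:soft}}\label{sec:soft}

In all proofs, $O(\cdot)$, $\lesssim$ and $\asymp$ hide absolute constants, which depend neither on $\eps$ nor on the constant $c$ of the assumptions. Changing the signs of $\beta_j^\star$ and of the $j$-th column of $\bX$ does not affect the law of the error, so we assume throughout that $\theta_j\geq0$ for all $j$.

\subsection{The auxiliary problem}

Put
\[
Z=\bX\Sigma^{-1/2},\qquad\zeta=\frac{\sqrt N}{\sx}\xi,\qquad\hat w=\frac{\sqrt N}{\sx}\Sigma^{1/2}(\hat\beta-\beta^\star).
\]
The matrix $Z$ is standard Gaussian and independent of $\zeta$. Multiplying the objective in \eqref{eq:lasso} by $z\sqrt N/\sx$ shows that $\hat w$ minimizes the convex function
\begin{equation}\label{eq:F}
F(w)=\frac{\|\zeta-Zw\|^2}{2b}+f(w),\qquad f(w)=\sum_{j=1}^p\tau_j|\theta_j+w_j|.
\end{equation}
Let $g\in\bR^N$ and $h\in\bR^p$ be standard Gaussian vectors, independent of each other and of $\zeta$. The CGMT (Lemma~\ref{lem:cgmt}) compares $F$ with
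\begin{equation}\label{eq:Psi}
\Psi(w)=\frac{Y(w)_+^2}{2b}+f(w),\qquad Y(w)=\big\|\zeta+\|w\|g\big\|-\ip hw .
\end{equation}
We shall in turn compare $\Psi$ with the $1$-strongly convex functions
\[
H_x(w)=\tfrac12\|w\|^2-\ip xw+f(w),\qquad x\in\bR^p .
\]
The minimizer $\eta(x)$ of $H_x$ has coordinates $S_{\tau_j}(\theta_j+x_j)-\theta_j$, so $\bE\|\eta(h)\|^2=\rho^2$. Write $m(x)=\min H_x$, and let $\eta_+(x)$ be the coordinatewise positive part of $\eta(x)$.

We may assume $\eps\rho\geq1$, since otherwise the probability bound is void for large $C$. We take $\eps_0\leq1/12$, so that $\rho\geq12$, and decrease $\eps_0$ further when needed. Put $\Delta=\eps\rho\sqrt N$. By \eqref{eq:hypothesis},
\begin{equation}\label{eq:scales}
\rho\leq\eps\sqrt N,\qquad\max\{\rho^2,\sqrt N,|N-b-k|\}\leq\Delta\leq\eps^2N,\qquad k\leq2N .
\end{equation}

\subsection{Stochastic Argument}

\begin{Lemma}\label{lem:typical}
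There is a closed set $\cG\subset\bR^p$ with $\bP\{h\in\cG\}\geq1/2$ such that, for all $x\in\cG$,
\begin{align*}
\big|\|\eta(x)\|-\rho\big|&\leq4,& m(x)&=\bE m(h)+O(\eps\rho^2),\\
\ip x{\eta(x)}&=k+O(\Delta),&\ip x{\eta_+(x)}&=k/2+O(\Delta).
\end{align*}
\end{Lemma}

\begin{proof}
The map $\eta$ is $1$-Lipschitz. The function $m$ is concave with the continuous supergradient $-\eta$, so $\nabla m=-\eta$. Poincar\'e's inequality (T1) gives $\Var\|\eta(h)\|\leq1$ and $\Var m(h)\leq\rho^2$. The first bound also gives $\rho-1\leq\bE\|\eta(h)\|\leq\rho$.

The variables $\ip h{\eta(h)}$ and $\ip h{\eta_+(h)}$ are sums of independent terms. By Lemma~\ref{lem:scalar}, their means are $k+O(\rho^2)$ and $k/2$, and their variances are $O(k+\rho^2)=O(N)$.

Let $\cG$ be the set where each of the four functions is within three standard deviations of its mean. By Chebyshev's inequality, $\bP\{h\in\cG\}\geq5/9$. The estimates follow from $\rho\leq\eps\rho^2$ and \eqref{eq:scales}.
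\end{proof}

Consider the events
\begin{gather*}
\Omega_\xi=\big\{\big|\|\zeta\|-N\big|\leq\Delta\big\},\\
\Omega^{\rm aux}=\big\{\big|\|g\|-\sqrt N\big|\leq\eps\rho,\quad|\ip\zeta g|\leq\eps\rho\|\zeta\|,\quad\dist(h,\cG)\leq\eps\rho\big\}.
\end{gather*}
By isoperimetry (T2), norm concentration (T3) and the Gaussian tail bound,
\begin{equation}\label{eq:probability}
\bP(\Omega_\xi^c)+\sup_\zeta\bP\big((\Omega^{\rm aux})^c\mid\zeta\big)\leq C\exp(-c_1\eps^2\rho^2).
\end{equation}

\subsection{Deterministic Argument}

Let $K=\{w:\|w\|\leq2\rho\}$ and $\mu=\|\zeta\|-b/2+\bE m(h)$. Note that $\mu$ does not depend on $(g,h)$.

\begin{Lemma}\label{lem:deterministic}
There is an absolute constant $C_1>0$ such that, on $\Omega_\xi\cap\Omega^{\rm aux}$,
\begin{align}
\Psi(w)&\geq\mu+\tfrac12(\|w\|-\rho)^2-C_1\eps\rho^2\qquad\text{for all }w\in K,\label{eq:below}\\
\min_K\Psi&\leq\mu+C_1\eps\rho^2.\label{eq:above}
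\end{align}
\end{Lemma}

\begin{proof}
Pick $x\in\cG$ with $\|h-x\|\leq\eps\rho$, and write $\eta=\eta(x)$. For $w\in K$, the two events and \eqref{eq:scales} give
\begin{align*}
\big\|\zeta+\|w\|g\big\|-\|\zeta\|
&=\frac{\|w\|^2\|g\|^2+2\|w\|\ip\zeta g}{\big\|\zeta+\|w\|g\big\|+\|\zeta\|}\\
&=\frac{N\|w\|^2+O(\eps\rho^2N)}{2N(1+O(\eps))}=\tfrac12\|w\|^2+O(\eps\rho^2).
\end{align*}
Since $|\ip{h-x}w|\leq2\eps\rho^2$, it follows that
\begin{equation}\label{eq:Y}
Y(w)=\|\zeta\|+\tfrac12\|w\|^2-\ip xw+O(\eps\rho^2).
\end{equation}
For every real $v$ we have $v-b/2\leq v_+^2/(2b)\leq v-b/2+(v-b)^2/(2b)$. Take $v=Y(w)$, add $f(w)$, and use \eqref{eq:Y} and the estimate of $m(x)$. This gives, for $w\in K$,
\begin{equation}\label{eq:sandwich}
-O(\eps\rho^2)\leq\Psi(w)-\mu-\big(H_x(w)-m(x)\big)\leq\frac{(Y(w)-b)^2}{2b}+O(\eps\rho^2).
\end{equation}

\emph{Proof of \eqref{eq:below}.} By strong convexity and $|\|\eta\|-\rho|\leq4$,
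\[
H_x(w)-m(x)\geq\tfrac12\|w-\eta\|^2\geq\tfrac12(\|w\|-\|\eta\|)^2\geq\tfrac12(\|w\|-\rho)^2-4\rho .
\]
As $\rho\leq\eps\rho^2$, the left inequality in \eqref{eq:sandwich} gives \eqref{eq:below}.

\emph{Proof of \eqref{eq:above}.} For $|\delta|\leq\eps$, consider
\[
w_\delta=\eta+\delta\eta_+ .
\]
It lies in $K$, since $(1+\eps)(\rho+4)\leq2\rho$. If $\eta_j>0$, then $\eta_j=x_j-\tau_j$ by Lemma~\ref{lem:scalar}. On $w_j\geq0$, the $j$-th summand of $H_x$ is then $\frac12(w_j-\eta_j)^2$ plus a constant. Therefore
\[
H_x(w_\delta)-m(x)=\tfrac12\delta^2\|\eta_+\|^2=O(\eps\rho^2).
\]
By \eqref{eq:sandwich}, it remains to find $\delta$ with $(Y(w_\delta)-b)^2/(2b)=O(\eps\rho^2)$. From \eqref{eq:Y}, Lemma~\ref{lem:typical} and \eqref{eq:scales},
\[
Y(w_\delta)-b=N-k-\delta k/2-b+O(\Delta)=-\delta k/2+O(\Delta).
\]
\begin{enumerate}
\item If $b\geq N/2$, take $\delta=0$. Then $(Y(w_0)-b)^2/(2b)=O(\Delta^2/N)=O(\eps^2\rho^2)$.
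\item If $b<N/2$, then $k\geq N/2-\Delta\geq N/4$. At $\delta=\pm\eps$, the term $|\delta|k/2\geq\eps N/8$ exceeds the error $O(\Delta)=O(\eps^2N)$, provided $\eps_0$ is small. So the continuous function $\delta\mapsto Y(w_\delta)-b$ changes sign on $[-\eps,\eps]$, and we take $\delta$ to be a zero of it.\qedhere
\end{enumerate}
\end{proof}

\subsection{End of the proof of Theorem~\ref{theo:soft}}

Let $K'=\{w\in K:(\|w\|-\rho)^2\geq10C_1\eps\rho^2\}$. This compact set contains the sphere $\|w\|=2\rho$ once $10C_1\eps_0\leq1$. On $\Omega_\xi\cap\Omega^{\rm aux}$, Lemma~\ref{lem:deterministic} gives
\[
\min_K\Psi\leq\mu+C_1\eps\rho^2,\qquad\min_{K'}\Psi\geq\mu+4C_1\eps\rho^2 .
\]
Apply Lemma~\ref{lem:cgmt} conditionally on $\zeta$, and use \eqref{eq:probability}. With probability at least $1-C\exp(-c_1\eps^2\rho^2)$,
\[
\min_KF\leq\mu+2C_1\eps\rho^2<\mu+3C_1\eps\rho^2\leq\min_{K'}F .
\]
On this event the convex set $\{F\leq\min_KF\}$ meets $K$ and avoids $K'$. In particular it avoids the boundary of $K$, so it lies in $K\setminus K'$. It contains $\hat w$, whence $|\|\hat w\|-\rho|\leq\sqrt{10C_1\eps}\,\rho$.\qed

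\section{Proof of Theorem~\ref{theo:upper}}\label{sec:upper}

From now on $z=z_q$ in \eqref{eq:parameters}. Let
\[
t_j=\frac{\sqrt N\lambda}{\sx\sqrt{\sigma_j}}=\frac bN\tau_j,\qquad B^2=\sum_{j=1}^p\min\{\theta_j,t_j\}^2,\qquad R^2=\frac{Nr^2}{\sx^2}.
\]
Then $\Js=\{j:\theta_j>t_j\}$ and $R^2=|\Js|+B^2+Nd_q/(N-d_q)$. Theorems~\ref{theo:upper} and~\ref{theo:lower} compare $\|\hat w\|$ with $R$.

\subsection{The rate is a soft-thresholding risk}

We first record three consequences of the calibration. By Lemma~\ref{lem:calibration}, $N-q\leq b\leq N$. Hence
\begin{equation}\label{eq:thresholds}
t_j\leq\tau_j,\qquad\text{and}\qquad\tau_j\leq2t_j\quad\text{if }q\leq N/2 .
\end{equation}
Under item~1 of Assumption~\ref{ass:lower}, Lemma~\ref{lem:gaussian}(b) gives
\begin{equation}\label{eq:isotropic}
Q(z_q)<\frac N{|\Jc|}\leq c,\qquad z_q^2d_q\leq3q\leq3N .
\end{equation}
Under item~2, we have $z_q\geq\sqrt N\lambda/\sx\geq2z_N^{\rm all}$ and $d_q\leq R^2\leq cN$. For $c\leq D(2)/4$, Lemma~\ref{lem:gaussian}(c) then gives
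\begin{equation}\label{eq:diagonal}
q\leq\frac14\sum_{j\in\Jc}Q(\tau_j/2)+\frac{d_q}{D(2)}\leq\frac N4+\frac{cN}{D(2)}\leq\frac N2 .
\end{equation}

\begin{Lemma}\label{lem:comparison}
Under Assumption~\ref{ass:lower},
\begin{equation}\label{eq:comparison}
R^2\asymp|\Js|+B^2+d_q,\qquad R^2\lesssim\rho^2\lesssim R^2+\sum_{j\in\Js}\tau_j^2 .
\end{equation}
Moreover, there is an absolute constant $c_0>0$, independent of $c$, such that $\rho^2\leq c_0N$ implies
\begin{equation}\label{eq:twosided}
\bP\{\rho/2\leq\|\hat w\|\leq2\rho\}\geq1-C\exp(-c_1R^2).
\end{equation}
\end{Lemma}

\begin{proof}
Under item~1, $Q(z_q)<1/100$ forces $z_q>2.5$, so $d_q\leq N/2$ by \eqref{eq:isotropic}. Under item~2, $d_q\leq cN$. This proves the first claim.

For $j\in\Jc$ we have $\theta_j\leq t_j\leq\tau_j$. Lemma~\ref{lem:scalar} therefore gives
\[
\rho^2\asymp d_q+\sum_{j\in\Jc}\theta_j^2+\sum_{j\in\Js}\big(D(\tau_j)+\min\{\theta_j,\tau_j\}^2\big).
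\]
Each term of the last sum lies between $D(\tau_j)+t_j^2$ and $1+\tau_j^2$. Also $D(\tau_j)+t_j^2\gtrsim1+t_j^2$. This is clear if $t_j\geq1$. If $t_j<1$, we are under item~2, so $\tau_j\leq2$ by \eqref{eq:thresholds} and \eqref{eq:diagonal}, and $D(\tau_j)\geq D(2)$. This proves \eqref{eq:comparison}.

Fix an absolute $\eps\leq\eps_0$ for which $C\sqrt\eps\leq1/2$ in Theorem~\ref{theo:soft}. By Lemma~\ref{lem:calibration} and \eqref{eq:comparison}, $|N-b-k|\leq|\Js|+d_q\lesssim\rho^2$. So \eqref{eq:hypothesis} holds when $\rho^2\leq c_0N$ with $c_0$ small, and Theorem~\ref{theo:soft} gives \eqref{eq:twosided}.
\end{proof}

\subsection{End of the proof of Theorem~\ref{theo:upper}}

We claim that $\sum_{j\in\Js}\tau_j^2\lesssim R^2$ under Assumption~\ref{ass:upper}. If $q\leq N/2$, the sum is at most $4B^2$ by \eqref{eq:thresholds}.

If $q>N/2$, then \eqref{eq:diagonal} shows that we are under item~1. By Lemma~\ref{lem:gaussian}(c), $N/2<|\Jc|e^{-z_q^2/2}$, so $z_q^2<2L$. Hence $\lambda\leq\sx z_q/\sqrt N<\sx\sqrt{2L/N}$, and the assumption provides $|\Js|L^2\leq N$. By Lemma~\ref{lem:gaussian}(b), $N/2<q\leq(2+z_q^2)d_q\leq4Ld_q$. Therefore
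\[
\sum_{j\in\Js}\tau_j^2\leq2|\Js|L\leq2N/L\leq16d_q,
\]
which proves the claim.

By \eqref{eq:comparison}, $\rho^2\asymp R^2\leq cN$. For $c$ small, \eqref{eq:twosided} applies and yields
\begin{equation}\label{eq:both}
\bP\{c_2R^2\leq\|\hat w\|^2\leq CR^2\}\geq1-C\exp(-c_1R^2).
\end{equation}
This contains Theorem~\ref{theo:upper}.\qed

\section{Proof of Theorem~\ref{theo:lower}}\label{sec:lower}

Item~2 of Assumption~\ref{ass:lower} implies Assumption~\ref{ass:upper}, and is covered by \eqref{eq:both}. So let $\Sigma=I_p$, and write $t$ for the common value of the $t_j$.

\subsection{Lower bound for the bias}

The following proof is a condensed form of the sign argument in \cite[Section~B.1]{LS26}.

\begin{Proposition}\label{prop:bias}
If $\Sigma=I_p$ and $1\leq|\Js|\leq N$, then $\bP\{B^2\leq329\|\hat w\|^2\}\geq1-2e^{-|\Js|/8}$.
\end{Proposition}

\begin{proof}
Put $a_j=\min\{\theta_j,t\}^2$. Let $T\supset\Js$ index $N$ largest coordinates of $\theta$, and let $A=\sum_{j\in T}a_j$, so that $A\geq t^2|\Js|$. By (T5), almost surely $\theta+\hat w$ has at most $N$ nonzero coordinates. Hence
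\begin{equation}\label{eq:tail}
\|\hat w\|^2\geq\sum_{j\notin T}\theta_j^2\geq B^2-A .
\end{equation}

The vector $\hat w$ minimizes $\frac1{2N}\|\zeta-Zw\|^2+t\|\theta+w\|_1$. Let $w'$ minimize the same function subject to $w_T=0$. Put $u=\zeta-Z\hat w$ and $u'=\zeta-Zw'$. The residual $u'$ is unique by strict convexity and depends only on $(\zeta,Z_{T^c})$, where subscripts select columns. By optimality, $Z_j^\top u/N$ is a subgradient of $t|\cdot|$ at $\theta_j+\hat w_j$ for every $j$. The same holds for $u',w'$ when $j\notin T$. Monotonicity of subgradients gives
\[
0\leq\ip{u-u'}{Z_{T^c}(\hat w-w')_{T^c}}=-\|u-u'\|^2-\ip{u-u'}{Z_T\hat w_T}.
\]
Thus $\|u-u'\|\leq\|Z_T\hat w_T\|$. By (T4), with probability at least $1-e^{-N/2}$ we have $\|Z_T\|_{\rm op}\leq3\sqrt N$, and then $v=Z_T^\top(u-u')/N$ satisfies $\|v\|\leq9\|\hat w\|$.

Let $I=\{j\in T:Z_j^\top u'\leq0\}$ and $j\in I$. If $\theta_j+\hat w_j\leq0$, then $|\hat w_j|\geq\theta_j$. Otherwise $Z_j^\top u/N=t$, so $v_j\geq t$. Consequently
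\[
\sum_{j\in I}a_j\leq\|\hat w\|^2+\|v\|^2\leq82\|\hat w\|^2 .
\]
Given $u'$, the events $\{j\in I\}$, $j\in T$, are independent and have probability at least $1/2$. Since $\sum_{j\in T}a_j^2\leq t^2A$, Hoeffding's inequality gives
\[
\bP\Big\{\sum_{j\in I}a_j<A/4\Big\}\leq e^{-A/(8t^2)}\leq e^{-|\Js|/8}.
\]
Outside the two exceptional events, $A\leq328\|\hat w\|^2$. Adding \eqref{eq:tail} finishes the proof.
\end{proof}

\subsection{End of the proof of Theorem~\ref{theo:lower}}

Under item~1 we have $z_q\geq t\geq1$, and so $|\Js|\leq B^2$. By \eqref{eq:comparison}, for an absolute constant $C_2$,
\[
R^2\asymp B^2+d_q,\qquad\rho^2\leq C_2(z_q^2B^2+d_q).
\]
Put $\gamma=c_0/(6C_2)$ and require $c\leq Q(\gamma^{-1/2})$. Then $z_q^{-2}\leq\gamma$ by \eqref{eq:isotropic}.
\begin{enumerate}
\item If $B^2>\gamma d_q$, then $R^2\lesssim B^2$. Proposition~\ref{prop:bias} gives $\|\hat w\|\gtrsim R$ with probability at least $1-2e^{-|\Js|/8}$.
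\item If $B^2\leq\gamma d_q$, then \eqref{eq:isotropic} gives $\rho^2\leq C_2(\gamma+z_q^{-2})z_q^2d_q\leq c_0N$. Lemma~\ref{lem:comparison} gives $\|\hat w\|\geq\rho/2\gtrsim R$ with probability at least $1-Ce^{-c_1d_q}$.\qed
\end{enumerate}

\section{Technical Background}\label{sec:background}

\subsection{Standard tools}

Let $h$ be a standard Gaussian vector in $\bR^n$ and let $u>0$.
\begin{itemize}
\item[(T1)] For locally Lipschitz, square-integrable $\varphi$, $\Var\varphi(h)\leq\bE\|\nabla\varphi(h)\|^2$ \cite[Section~3.7]{BLM13}.
\item[(T2)] If $\cG$ is closed and $\bP\{h\in\cG\}\geq1/2$, then $\bP\{\dist(h,\cG)>u\}\leq e^{-u^2/2}$ \cite[Section~10.4]{BLM13}.
\item[(T3)] $\bP\{|\|h\|-\sqrt n|>u\}\leq2e^{-c_1u^2}$ \cite[Theorem~3.1.1]{Ver18}.
\item[(T4)] A standard Gaussian $n\times n$ matrix has operator norm at most $3\sqrt n$ with probability at least $1-e^{-n/2}$ \cite[Theorem~II.13]{DS01}.
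\item[(T5)] If $\bX$ has a density on $\bR^{N\times p}$, then almost surely, for all $y$ and $\lambda>0$, the solution of \eqref{eq:lasso} is unique and has at most $N$ nonzero coordinates \cite[Lemmas~2--4]{Tib13}.
\end{itemize}

\subsection{Convex Gaussian min-max theorem}

We quote \cite[Theorem~3]{TOH15}. Let $W\subset\bR^p$ and $U\subset\bR^N$ be nonempty compact sets, and let $\psi$ be continuous on $W\times U$. Let $Z\in\bR^{N\times p}$, $g\in\bR^N$ and $h\in\bR^p$ have independent standard Gaussian entries. Put
\begin{align*}
\Phi&=\min_{w\in W}\max_{u\in U}\big\{\ip u{Zw}+\psi(w,u)\big\},\\
\phi&=\min_{w\in W}\max_{u\in U}\big\{\|w\|\ip gu+\|u\|\ip hw+\psi(w,u)\big\}.
\end{align*}
Then $\bP\{\Phi<a\}\leq2\bP\{\phi\leq a\}$ for all $a\in\bR$. If $W,U$ are convex and $\psi$ is convex in $w$ and concave in $u$, then also $\bP\{\Phi>a\}\leq2\bP\{\phi\geq a\}$.

\begin{Lemma}\label{lem:cgmt}
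Fix $\zeta$, and let $F,\Psi$ be as in \eqref{eq:F} and \eqref{eq:Psi}. For nonempty compact $W$ and $a\in\bR$, we have $\bP\{\min_WF<a\}\leq2\bP\{\min_W\Psi\leq a\}$. If $W$ is convex, then also $\bP\{\min_WF>a\}\leq2\bP\{\min_W\Psi\geq a\}$.
\end{Lemma}

\begin{proof}
Apply the theorem to $(-Z,g,-h)$, with $U$ the centered ball of radius $M$ and $\psi(w,u)=\ip u\zeta-b\|u\|^2/2+f(w)$. Over all $u\in\bR^N$, the inner maxima are $F(w)$ and $\Psi(w)$. They are attained at vectors of norm $\|\zeta-Zw\|/b$ and $Y(w)_+/b$, and these norms are bounded on $W$. So for each outcome, $\Phi=\min_WF$ and $\phi=\min_W\Psi$ for all large $M$. Let $M\to\infty$ and use dominated convergence.
\end{proof}

\subsection{Gaussian and soft-thresholding calculations}

The next two lemmas are classical computations; compare \cite{DJ94} and \cite[Sections~C and~D]{LS26}.

\begin{Lemma}\label{lem:gaussian}
For $u>0$:
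\begin{itemize}
\item[\rm(a)] $D(u)<Q(u)$, \ $uD'(u)=-2(Q(u)-D(u))$, \ and \ $\bE[G^2S_u(G)^2]\leq3Q(u)$;
\item[\rm(b)] $u^2D(u)/3\leq Q(u)\leq(2+u^2)D(u)$;
\item[\rm(c)] $Q(u)\leq e^{-u^2/2}$ \ and \ $Q(u)\leq Q(u/2)/4+D(u)/D(2)$.
\end{itemize}
\end{Lemma}

\begin{proof}
Write $S=S_u(G)$. Gaussian integration by parts gives $\bE[GS]=Q$ and $\bE[(G^2-1)S^2]=2Q$. Since $GS=S^2+u|S|$, we get $Q=D+u\bE|S|$. Together with $D'=-2\bE|S|$, this proves (a). For (b), use $u^2S^2\leq G^2S^2$ and $u\bE|S|\leq u\sqrt{DQ}\leq(u^2D+Q)/2$.

For (c), the function $e^{u^2/2}Q(u)=\sqrt{2/\pi}\int_0^\infty e^{-ux-x^2/2}\,dx$ decreases from $1$. This gives the first bound, and also $Q(u)\leq e^{-3u^2/8}Q(u/2)\leq Q(u/2)/4$ for $u\geq2$. For $u<2$ we have $Q(u)\leq1\leq D(u)/D(2)$.
\end{proof}

\begin{Lemma}\label{lem:scalar}
Let $\theta\geq0$, $\tau>0$, $\eta(x)=S_\tau(\theta+x)-\theta$ and $v=\bE\eta(G)^2$. Then $\eta_+(x)=(x-\tau)_+$, $v\asymp D(\tau)+\min\{\theta,\tau\}^2$, and
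\[
\bE[G\eta_+(G)]=Q(\tau)/2,\qquad\bE[G\eta(G)]=Q(\tau)+O(v),\qquad\bE[G^2\eta(G)^2]\lesssim Q(\tau)+v .
\]
\end{Lemma}

\begin{proof}
Put $a=\min\{\theta,\tau\}$. The numbers $\eta(x)$ and $S_\tau(x)$ are the points of $[x-\tau,x+\tau]$ nearest to $-\theta$ and to $0$, respectively. Hence $\eta_+(x)=(x-\tau)_+$, and
\[
|S_\tau(x)|\leq|\eta(x)|\leq|S_\tau(x)|+2a,\qquad\eta(x)\leq-a\quad\text{for }x\leq0 .
\]
So $\max\{D(\tau),a^2/2\}\leq v\leq2D(\tau)+8a^2$. By Lemma~\ref{lem:gaussian}(a), also $\bE[G^2\eta(G)^2]\leq6Q(\tau)+8a^2$.

Integration by parts gives $\bE[G\eta_+(G)]=\bP\{G>\tau\}$ and $\bE[G\eta(G)]=\bP\{|\theta+G|>\tau\}$. The last probability is an even function of $\theta$ whose second derivative is bounded by $1$ in modulus. It therefore differs from $Q(\tau)$ by at most $\min\{1,\theta^2\}$. This is at most $a^2$ if $\tau\geq1$, and at most $D(\tau)/D(1)$ if $\tau<1$.
\end{proof}

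\subsection{The calibration equations}

\begin{Lemma}\label{lem:calibration}
If $|\Jc|>N$, then \eqref{eq:calibration} has exactly one solution with $q<N$. For $z=z_q$ in \eqref{eq:parameters},
\[
N-q\leq b\leq N,\qquad|N-b-k|\leq|\Js|+d_q .
\]
\end{Lemma}

\begin{proof}
Regard the two sums in \eqref{eq:calibration} as functions $q,d$ of the level $z$. Then $d<q$, and $q$ decreases continuously from $|\Jc|$ to $0$. On the half-line where $q<N$, the function $z(N-q)/\sqrt{N-d}$ has limits $0$ and $\infty$ at the two ends. By Lemma~\ref{lem:gaussian}(a), the derivative of its logarithm with respect to $\log z$ is at least $1-(q-d)/(N-d)>0$. This proves existence and uniqueness.

The last equation in \eqref{eq:calibration} reads $b\sqrt{1-d_q/N}=N-q$. Since $\sqrt{1-d_q/N}\geq1-d_q/N\geq1-q/N$, we get $b\leq N$. Also $0\leq b-(N-q)\leq bd_q/N\leq d_q$. Finally, $0\leq k-q\leq|\Js|$.
\end{proof}

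\end{document}
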